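# From Rényi to Kullback–Leibler and No Further: The Limits of Count-Based History-Dependent Importance Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhou et al. (2025) showed that fitting the behavior policy on a longer history lowers the asymptotic variance of importance sampling (IS). We determine how much history can help in finite samples when the fit is made by counting. In every finite Markov decision process (MDP) with positive, noisy returns, no way of grouping histories beats optimally clipped IS by more than a constant factor. Under a positivity condition, a suitable grouping matches this bound. The best attainable sample size is therefore exponential in the Kullback–Leibler (KL) divergence, whereas the asymptotic variance suggests the larger Rényi divergence of order two. For the usual $k$-step history, we compute the exact exponent of the mean squared error (MSE) in a family of MDPs. The best $k$ always improves on the Rényi exponent in this family, and it reaches the KL exponent if and only if the entropy of the target policy is an integer multiple of the KL divergence. In one example with $K$ actions and horizon $T$, the true policy, the Markov fit and the full-history fit each need about $K^{2T}$ trajectories or more. A fit on slightly more than half of the history needs about $K^{T}$.

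## 1 Introduction

Off-policy evaluation (OPE) asks for the value of a target policy $\pi_e$, given $n$ trajectories of length $T$ logged under a behavior policy $\pi_b$. IS weights each return $G$ by a product $\lambda$ of $T$ probability ratios. Hanna et al. (2019, 2021) found that its error can fall when a Markov $\pi_b$ is replaced by an estimate that also looks at the previous $k$ steps. Zhou et al. (2025) explained this with an expansion of the form

$$\mathrm{MSE}=\frac1n\mathrm{Var}\big(\mathrm{Proj}_k(\lambda G)\big)+O\big((k+1)C^{2T}n^{-3/2}\big),\tag{1}$$

where $C$ bounds the one-step ratios and the leading term is nonincreasing in $k$.

The projection in (1) subtracts a function of states and actions, so it leaves reward noise untouched. With noisy returns, the leading term is of order $\mathbb E\lambda^2/n$ for every $k$. This suggests that history gains at most a constant factor, and that one always needs about $\mathbb E\lambda^2$ trajectories. However, the remainder in (1) is not negligible at such sample sizes. We ask how much history can gain there. Our contributions are the following; Table 1 illustrates them.

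- **A lower bound for every use of history.** For every $n$ and every count-based fit, the MSE is at least a constant times that of optimally clipped IS. The bound holds in each individual MDP. It is attained, up to an additive $O(T^2/n)$, when the transition and behavior probabilities are bounded below.
- **The exact exponent for $k$-step histories.** In a family of chain MDPs, we find the exponential rate of the MSE when $k$ and $\log n$ are proportional to $T$. *The MSE can be exponentially small while the leading term of (1) is exponentially large for every $k$.*
- **An arithmetic criterion.** In this family the best $k$ has a sharp sample-size threshold. *It equals the KL lower bound exactly when the ratio of the target's entropy to the KL divergence is an integer.*

**Table 1.** Trajectories needed for vanishing MSE in the example of Corollary 7, up to factors $e^{o(T)}$.

| Behavior policy used in the weights | Sample size |
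|---|---|
| True policy | $K^{2T}$ |
| Fit with $k+1\le T/2$, including the Markov fit | at least $K^{2T}$ |
| Fit on the full history | $K^{2T}$ |
| Fit with the best $k$, slightly above $T/2$ | $K^{T}$ |
| Best count-based fit of any kind | $K^{T}$ |

## 2 Literature review

- **Estimated behavior policies.** The asymptotic benefit of estimating a known sampling distribution appears in Hirano et al. (2003) and Henmi et al. (2007). Hanna et al. (2019) introduced the $k$-step estimator and left its bias and finite-sample variance open. The closest work to ours is Zhou et al. (2025), which covers general policy classes in large samples.
- **Count-based weights in one step.** Li et al. (2015) give the exact bias and finite-sample MSE bounds in bandits. Zeng et al. (2024) do so with many discrete covariates. Lemma 1 below iterates the binomial identity behind their bias formulas.
- **Clipping.** Truncated weights are classical (Ionides, 2008). Ma et al. (2022) show that a trade-off of the same form as our benchmark $B_n$ is the minimax risk in bandits. That is a worst-case statement about all estimators. Ours concerns one class of estimators in each fixed MDP, where other methods can have error polynomial in $T$ (Xie et al., 2019).
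- **Sample size and the horizon.** Chatterjee and Diaconis (2018) identify the KL divergence as the log sample size for IS with exact weights under absolute error. Liu et al. (2020) prove exponential variance bounds for exact weights in MDPs. The lower bounds of Jajoo (2026) and Luo et al. (2026) concern a different setting, with partial observability and a logger that really uses history.

We know of no earlier result that determines the MSE exponent when the fitted history grows with the horizon.

## 3 From one step to many

### 3.1 Intuition from a bandit

Take $T=1$ and a single state. Estimate $\pi_b$ by the empirical action frequencies, and let $W=\pi_e(A)/\widehat\pi_b(A)$. A binomial calculation gives

$$\mathbb E(W\mid A=a)=\frac{\pi_e(a)}{\pi_b(a)}\big\{1-(1-\pi_b(a))^n\big\}\asymp\min\Big\{\frac{\pi_e(a)}{\pi_b(a)},\,n\pi_e(a)\Big\}.$$

Two conclusions guide the rest of the paper.

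**Conclusion 1.** On average, estimation can only shrink a weight.

**Conclusion 2.** The weights that shrink are those of rarely observed actions. If these are also the largest weights, overfitting acts as clipping.

### 3.2 Count-based IS in MDPs

Consider a finite MDP with decisions at times $1,\dots,T$. The time index is part of the state. Write $X=(S_1,A_1,\dots,S_T,A_T)$, and let $X_{1:t}$ be its first $t$ pairs. Given $X$, the rewards are independent, and the law of $R_t$ depends only on $(S_t,A_t)$. Put

$$G=\sum_t\gamma^{t-1}R_t,\qquad g(X)=\mathbb E(G\mid X),\qquad \lambda_t=\prod_{s\le t}\frac{\pi_e(A_s|S_s)}{\pi_b(A_s|S_s)},\qquad\lambda=\lambda_T .$$

The symbols $\mathbb E,\mathbb P$ refer to $\pi_b$, and $\mathbb E_e,\mathbb P_e$ refer to $\pi_e$. The goal is to estimate $v=\mathbb E_eG$ from $n$ independent trajectories, indexed by superscripts.

A **grouping rule** partitions the trajectories into cells at each time $t$. Members of a cell must share the state $S_t$. Apart from this, the partition may depend arbitrarily on the states and actions that all $n$ trajectories have shown before the time-$t$ actions are drawn.

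Let $N_t^i$ be the size of the cell of trajectory $i$, and let $\widetilde N_t^i$ be the number of its members that take action $A_t^i$. The fitted probability of that action is $\widetilde N_t^i/N_t^i$. The weights and the estimator are

$$W_t^i=\prod_{s\le t}\pi_e(A_s^i|S_s^i)\frac{N_s^i}{\widetilde N_s^i},\qquad \widehat v=\frac1n\sum_iW_T^iG^i .$$

Grouping by $(S_{t-k},A_{t-k},\dots,S_t)$, or by the whole history when $t\le k$, gives the **window estimator** $\widehat v(k)$. This is the ordinary IS estimator of Hanna et al. and Zhou et al., with the likelihood maximized over all $k$-step policies. Other grouping rules include context trees, fixed discrete encoders and clusterings of the past data.

Conclusion 1 holds for all of them.

**Lemma 1.** *For every grouping rule and all $i,t$, we have $\mathbb E(W_t^i\mid X^i)\le\lambda_t^i$.*

All proofs are in the appendix.

## 4 How far history can help in MDPs

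We impose two assumptions throughout this section.

**Assumption 1 (Coverage).** $\pi_b(a|s)>0$ whenever $\pi_e(a|s)>0$.

**Assumption 2 (Positive, noisy returns).** $0\le G\le1$, and there is $c>0$ such that $g(X)\ge c$ and $\mathrm{Var}(G\mid X)\ge c^2$.

Some version of Assumption 2 is needed. If $g\equiv0$, shrinking all weights costs nothing. If the rewards and transitions are deterministic, the full-history estimator is exact once every trajectory has been seen. In limits as $T\to\infty$, we keep $c$ fixed.

### 4.1 Arbitrary grouping rules

Let $L_n$ be the unique solution of $n\,\mathbb E(\lambda-L)_+=L$, and define

$$B_n=\frac{\mathbb E_e(\lambda\wedge L_n)}n=\big\{\mathbb E(\lambda-L_n)_+\big\}^2+\frac{\mathbb E(\lambda\wedge L_n)^2}{n}.\tag{2}$$

The two expressions agree because $\lambda(\lambda\wedge L)=(\lambda\wedge L)^2+L(\lambda-L)_+$. The second shows that IS with the clipped weights $\lambda\wedge L_n$ has MSE at most $B_n$. It also shows that IS with the unclipped true weights has mean absolute error at most $3\sqrt{B_n}$.

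**Theorem 2.** *For every $n$ and every grouping rule,*

$$\mathrm{MSE}(\widehat v)\ge c^2B_n,\qquad \mathbb E|\widehat v-v|\ge\frac{c^3\sqrt{B_n}}{12\sqrt{2+\log\{2/(c\sqrt{B_n})\}}}.$$

**Theorem 3.** *Suppose that all initial probabilities, behavior probabilities and transition probabilities between consecutive times are at least $\varepsilon>0$. There is a constant $C_\varepsilon$ such that, for every $n\ge C_\varepsilon T^4$, some grouping rule satisfies*

$$\mathrm{MSE}(\widehat v)\le C_\varepsilon\,(B_n+T^2/n).$$

**Corollary 4.** *In the setting of Theorem 3, fix $\varepsilon$ and suppose that $T^{-1}\log\lambda_T$ converges in $\mathbb P_e$-probability to a constant $d$, the KL rate. Let $n=\lceil e^{\alpha T}\rceil$ with $\alpha>0$. The smallest MSE over grouping rules tends to $0$ if $\alpha>d$. Its lower limit is at least $c^2$ if $\alpha<d$.*

We make three remarks.

1. No grouping rule removes the curse of horizon. The best rule lowers the exponent from the Rényi rate to the KL rate.
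2. History cannot improve the exponent of the mean absolute error. Any exponential gain in MSE comes from suppressing rare, very large errors.
3. Selecting a rule after seeing all the data does not get below the KL rate either. For any $J$ rules and any $L>0$,
$$\mathbb P\big(\text{some rule gives }\widehat v\ge v/2\big)\le n/L+2J\,\mathbb P_e(\lambda\le L)/v.\tag{3}$$
In the MDPs of Section 4.2, a suitable $L$ makes this vanish below the KL rate for $J=T$. This covers every method for choosing $k$, including the BIC-type proposal of Zhou et al.

### 4.2 Window estimators

The rule in Theorem 3 is built from $\pi_b$. We now show what the plain estimator $\widehat v(k)$ achieves.

**The chain MDP.** Fix $p\in(0,1/2)$, $q=1-p$ and an integer $m\ge1$. There is one state at each time, and an action is a vector in $\{0,1\}^m$. Its bits are independent Bernoulli($p$) under $\pi_b$ and uniform under $\pi_e$. Rewards are arbitrary subject to Assumption 2. For example, one may take $\gamma=1$ and a single final Bernoulli reward whose mean is a function of $A_T$ with values in $[1/3,2/3]$.

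Per bit, the cross-entropy and the KL divergence of $\pi_e$ relative to $\pi_b$ are

$$h=-\tfrac12\log(pq),\qquad D=h-\log2 .$$

The Rényi divergence of order two is $2D$ per bit, so $\mathbb E\lambda^2=e^{2DmT}$. Define

$$\Lambda(\theta)=\log\frac{p^{\theta-1}+q^{\theta-1}}4,\qquad I(s)=\sup_{\beta\ge0}\{\beta s-\Lambda(1-\beta)-\log2\}.$$

Here $I$ is the upper-tail Cramér rate of $-\log\pi_b$ for one bit drawn from $\pi_e$. It is positive for $s>h$.

For $\kappa\in(0,1]$, let $j=\lceil1/\kappa\rceil$ and $\rho=1-(j-1)\kappa$, and set

$$\Phi(\alpha,\kappa)=\inf_{\theta\ge0}\Big\{j\theta\alpha+j\rho\,\Lambda(\theta)+(1-j\rho)\,\Lambda\Big(\frac{j\theta}{j-1}\Big)\Big\}.\tag{4}$$

The last term is omitted when $j=1$.

**Theorem 5.** *For each $p$ there is $m_0(p)$ such that the following holds for all $m\ge m_0(p)$, $\alpha>0$ and $\kappa\in(0,1]$. Let $n=\lceil e^{\alpha mT}\rceil$ and $k+1=\lceil\kappa T\rceil$, and let $T\to\infty$. If $\alpha<\kappa h$, then $\mathbb E\widehat v(k)\to0$. If $\alpha>\kappa h$, then*

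$$\frac1{mT}\log\mathrm{MSE}(\widehat v(k))\longrightarrow\max\big\{\Phi(\alpha,\kappa)-\alpha,\;-2\kappa I(\alpha/\kappa)\big\}.$$

To interpret this, call a window of $k+1$ actions *covered* if its behavior probability exceeds $1/n$. The function $\Phi$ is the exponent of $\mathbb E\lambda^2$ restricted to trajectories whose windows are all covered. The second term is the exponent of the squared target probability of an uncovered window.

Two different arguments of $\Lambda$ appear in (4) because, when $1/\kappa$ is not an integer, some positions modulo $k+1$ occur $j$ times and the others occur $j-1$ times. The worst trajectories move their rare actions into the first class.

The main difficulty in the proof comes from windows that are observed only a few times. For these, estimation noise can inflate the second moment by a constant factor per step, and a trajectory can remain in this range for order $T$ steps. We use large $m$ to show that this does not change the exponent.

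**Theorem 6.** *The equation $\Phi(\kappa h,\kappa)=\kappa h$ has a unique solution $\kappa^*\in(0,1)$. Put $\alpha^*=h\kappa^*$, and let $m\ge m_0(p)$ and $n=\lceil e^{\alpha mT}\rceil$.*

1. *If $\alpha>\alpha^*$, then $\min_k\mathrm{MSE}(\widehat v(k))\to0$ exponentially fast.*
2. *If $0<\alpha<\alpha^*$, then $\liminf_T\min_k\mathrm{MSE}(\widehat v(k))\ge c^2$. This part holds for every $m\ge1$.*
3. *If $(\log2)/D$ is an integer, then $\alpha^*=D$. Otherwise*
$$D<\alpha^*<\frac{h}{\lfloor h/D\rfloor}<2D .$$

**Corollary 7.** *Let $pq=1/16$, $m\ge m_0(p)$ and $K=2^m$. Let $n=\lceil K^{(1+\eta)T}\rceil$ with $0<\eta<1$.*

1. *For some $\kappa\in(\frac12,\frac{1+\eta}2)$, the window with $k+1=\lceil\kappa T\rceil$ has exponentially small MSE.*
2. *IS with the true weights, and every window with $k+1\le T/2$, has exponentially large MSE.*
3. *The mean of the full-history estimator tends to $0$.*

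These results have two further implications.

1. For $\alpha^*<\alpha<2D$, the leading term of (1) is at least $c^2e^{2DmT}/n\to\infty$ for every $k$, yet the best window has vanishing MSE. *The largest benefit of history is invisible to the asymptotic variance.* This is consistent with (1), whose remainder bound is large in this range.
2. The useful history length is close to $(\log n)/(mh)$, the largest at which typical target windows are covered. When the two policies are close, $h/D$ is large and $\alpha^*/D$ is close to one. A small fraction of the history then nearly halves the logarithm of the required sample size.

## 5 Extensions to sequential IS and doubly robust estimators

Both estimators have the form $n^{-1}\sum_i\{U_0^i+\sum_tW_t^iU_t^i\}$. Sequential IS takes $U_0=0$ and $U_t=\gamma^{t-1}R_t$. The doubly robust estimator with fixed functions $Q_t$ takes

$$U_0=Q_1(S_1,\pi_e),\qquad U_t=\gamma^{t-1}\{R_t-Q_t(S_t,A_t)+\gamma Q_{t+1}(S_{t+1},\pi_e)\},$$

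where $Q_t(s,\pi_e)=\sum_a\pi_e(a|s)Q_t(s,a)$ and $Q_{T+1}=0$. Write $\overline U_t=\mathbb E(U_t\mid S_t,A_t)$.

**Theorem 8.** *Let Assumption 1 hold. Suppose that $\overline U_1,\dots,\overline U_T$ are all nonnegative or all nonpositive, that $|\overline U_T|\ge c$, and that $\mathrm{Var}(U_T\mid S_T,A_T)\ge c^2$. Then every grouping rule gives an MSE of at least $c^2B_n$.*

For the doubly robust estimator, this covers a $Q$-function whose Bellman errors have one sign. Fitting the behavior policy on history cannot repair such an error with a sample size below the KL rate.

## 6 Discussion

History helps count-based IS through two mechanisms. The projection in (1) acts in large samples and, with noisy returns, gains a constant factor. Overfitting acts much earlier and can gain an exponential factor. Their combined effect never exceeds that of clipping by more than a constant. These results describe the limits of the method and are no reason to prefer it to explicit clipping or to marginalized IS.

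Two restrictions remain. First, the lower bound uses a saturated fit at each time. We do not claim it for general parametric classes or for counts pooled across time. Second, our $m_0(p)$ is large and has not been optimized. The lower bound on the exponent in Theorem 5 holds for all $m$, but we have not determined the exponent for small $m$.

## Appendix A. Proofs

### A.1 Preliminaries and proof of Lemma 1

If $Y\sim\mathrm{Bin}(N-1,\beta)$ and $s\ge1$ is an integer, then

$$\mathbb E\frac{\beta N}{1+Y}=1-(1-\beta)^N,\qquad \mathbb E\Big(\frac{\beta N}{1+Y}\Big)^s\le1+\frac{(s+1)!}{\beta N}.\tag{5}$$

Shifting the index in the binomial sum gives the identity, and also $\mathbb E\prod_{i=1}^s(Y+i)^{-1}\le(\beta N)^{-s}$. For the inequality, put $y=1/(Y+1)$. Then $\prod_{i<s}(1+iy)\le1+s!\,y$ and $y\le(s+1)/(Y+s+1)$, so

$$(Y+1)^{-s}\le\prod_{i=1}^s(Y+i)^{-1}+(s+1)!\prod_{i=1}^{s+1}(Y+i)^{-1}.$$

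Taking expectations proves the inequality.

We also use the negative association of multinomial vectors (Joag-Dev and Proschan, 1983). If $Y_t$ are distinct coordinates of such a vector, and the functions $\psi_t\ge0$ are all nondecreasing or all nonincreasing, then

$$\mathbb E\prod_t\psi_t(Y_t)\le\prod_t\mathbb E\psi_t(Y_t).\tag{6}$$

**Proof of Lemma 1.** Condition on $X^i$ and reveal the other trajectories in time order. The cell of $i$ at time $t$ is known before their time-$t$ actions are drawn. At that moment $\widetilde N_t^i-1\sim\mathrm{Bin}(N_t^i-1,\beta)$, where $\beta=\pi_b(A_t^i|S_t^i)$. By (5), $\beta N_t^i/\widetilde N_t^i$ has conditional mean at most one. The weight $W_t^i$ is $\lambda_t^i$ times the product of these factors up to time $t$. ∎

### A.2 Proofs of Theorem 2, inequality (3) and Theorem 8

Put $\bar\lambda=\lambda\wedge L_n$ and

$$w(x)=\frac1n\sum_i\mathbb E(W_T^i\mid X^i=x),\qquad Z[f]=\frac1n\sum_iW_T^if(X^i).$$

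Then $0\le w\le\lambda$ and $\mathbb EZ[f]=\mathbb E(wf)$. The equation for $L_n$ gives $1/2\le L_n\le n$, so $B_n\le1$.

**Mean squared error.** The bias has absolute value $\mathbb E\{(\lambda-w)g\}\ge c\,\mathbb E(\lambda-w)$. Conditioning on all states and actions, and using Jensen's inequality, shows that the variance is at least

$$c^2n^{-2}\sum_i\mathbb E(W_T^i)^2\ge c^2\,\mathbb Ew^2/n .$$

Apply $y^2\ge2yz-z^2$ twice, and use $\bar\lambda\le L_n$:

$$\{\mathbb E(\lambda-w)\}^2\ge\frac2n\mathbb E\{\bar\lambda(\lambda-w)\}-\frac{L_n^2}{n^2},\qquad \frac{\mathbb Ew^2}n\ge\frac2n\mathbb E(\bar\lambda w)-\frac{\mathbb E\bar\lambda^2}n .$$

By (2), the right sides sum to $B_n$. Hence

$$\{\mathbb E(\lambda-w)\}^2+\mathbb Ew^2/n\ge B_n,\tag{7}$$

which proves the first claim.

**Absolute error.** Let $\delta=\mathbb E|\widehat v-v|$ and $Y=\widehat v-Z[g]$. Jensen's inequality gives $\mathbb E|Z[g]-v|\le\delta$. Therefore $\mathbb E|Y|\le2\delta$ and $\mathbb E(\lambda-w)\le\delta/c$.

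Write $\|W\|^2=\sum_i(W_T^i)^2$. Given the states and actions, $nY$ has second moment at least $c^2\|W\|^2$ and fourth moment at most $3\|W\|^4$. By Hölder's inequality, its first absolute moment is at least $c^3\|W\|/\sqrt3$. Thus $\mathbb E\|W\|/n\le4\delta/c^3$.

Take $f=\bar\lambda/(n\sqrt{B_n})$. By (2),

$$0\le f\le1,\qquad n\mathbb Ef^2\le1,\qquad\mathbb E(\lambda f)=\sqrt{B_n}.$$

The event $\mathcal B=\{\sum_if(X^i)^2>J\}$ has probability at most $e^{2-J}$, by the exponential Markov inequality. Outside $\mathcal B$ we have $Z[f]\le\sqrt J\|W\|/n$. On $\mathcal B$ we use $Z[f]\le(1+|Z[g]-v|)/c$. It follows that

$$\sqrt{B_n}\le\mathbb E(\lambda-w)+\mathbb EZ[f]\le\frac{2\delta}c+\frac{4\sqrt J\delta}{c^3}+\frac{e^{2-J}}c .$$

The choice $J=2+\log\{2/(c\sqrt{B_n})\}$ proves the second claim. ∎

**Proof of (3).** We use the truncation argument of Chatterjee and Diaconis (2018). Some $\lambda^i$ exceeds $L$ with probability at most $n/L$. Otherwise each rule satisfies $\widehat v\le Z[1\{\lambda\le L\}]$, and this variable has mean at most $\mathbb P_e(\lambda\le L)$. Apply Markov's inequality and a union bound. ∎

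**Proof of Theorem 8.** The estimator with the true weights is unbiased. The weight $W_t^i$ depends only on states and actions up to time $t$, so $\mathbb E(W_t^iU_t^i)=\mathbb E(W_t^i\overline U_t^i)$. By Lemma 1, all times contribute to the bias with the same sign, and time $T$ contributes at least $c\,\mathbb E(\lambda-w)$ in absolute value. Conditioning on everything except the final rewards gives variance at least $c^2\mathbb Ew^2/n$. Now use (7). ∎

### A.3 Proofs of Theorem 3 and Corollary 4

Constants in this subsection depend only on $\varepsilon$. Let $L=4L_n\ge2$, and let $\tau$ be the first time at which $\lambda_t>L$, with $\tau=\infty$ if there is none. At time $t$, put each trajectory with $\tau<t$ in a cell of its own, and group the others by state. A weight cannot increase after time $\tau$.

**The stopped weight.** Write $\lambda^\circ=\lambda_{\tau\wedge T}$. We have

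$$\mathbb P_e(\tau\le T,\ \lambda\le L/2)\le\tfrac L2\,\mathbb P(\tau\le T)\le\tfrac12\mathbb P_e(\tau\le T).$$

Consequently,

$$\mathbb P_e(\tau\le T)\le2\mathbb P_e(\lambda>2L_n)\le4\mathbb E(\lambda-L_n)_+=4L_n/n\le4\sqrt{B_n}.$$

Since $\lambda^\circ\le L/\varepsilon$, we also have

$$\mathbb E(\lambda^\circ)^2=\mathbb E_e\lambda^\circ\le4\mathbb E_e(\lambda\wedge L_n)+(L/\varepsilon)\,\mathbb P_e(\tau\le T)\le CnB_n .$$

Let $Y_1,Y_2,Y_3$ be the sample means of $\lambda^\circ G1\{\tau>T\}-v$, of $\lambda^\circ1\{\tau\le T\}$ and of $\lambda^\circ-1$. Each has mean at most $\mathbb P_e(\tau\le T)$ in absolute value and variance at most $\mathbb E(\lambda^\circ)^2/n$. So each has second moment at most $CB_n$.

**Estimation error.** The maximal inequality gives $\mathbb P(\tau\le T)\le1/L\le1/2$. The number of trajectories with $\tau\ge t$, $S_t=s$ and $A_t=a$ is therefore binomial with mean at least $n\varepsilon^2/2$. Let $d_t$ be the largest relative deviation of these counts from their means at time $t$, and put $\Delta=\sum_td_t$. There are at most $\varepsilon^{-2}$ pairs $(s,a)$ at each time, so

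$$\mathbb E\Delta^2\le CT^2/n,\qquad\mathbb P(\Delta>1/4)\le CTe^{-n/(CT^2)} .$$

If $\Delta\le1/4$, then $W_{\tau\wedge T}$ is within a factor $e^{3\Delta}$ of $\lambda^\circ$ for every trajectory. In that case

$$|\widehat v-v|\le|Y_1|+3Y_2+2|Y_3|+5\Delta .$$

We always have $|\widehat v-v|\le n^T$. Hence the event $\Delta>1/4$ contributes at most $1/n$ to the MSE once $n\ge C_\varepsilon T^4$. This proves Theorem 3. ∎

For Corollary 4, the bound $L_n\le n$ and (2) give

$$\{\mathbb E_e(1-n/\lambda)_+\}^2\le B_n\le\mathbb E_e\{(\lambda/n)\wedge1\}.$$

Thus $B_n\to1$ if $\alpha<d$, and $B_n\to0$ if $\alpha>d$. Apply Theorems 2 and 3. ∎

### A.4 The second moment of the window weights

**Notation.** We now work in the chain MDP and write $\ell=k+1\le T$. Fix one trajectory, with action string $x$, and drop its superscript. Put

$$b_t=\pi_b(x_t),\qquad\mu_t=n\prod_{s=\max(1,t-\ell+1)}^tb_s,\qquad\xi_t=\frac{b_tN_t}{\widetilde N_t},\qquad M=\prod_{t\le T}\xi_t .$$

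Then $W_T=\lambda M$. Let $j=\lceil T/\ell\rceil$, $r=T-(j-1)\ell$ and $a=(\log n)/m$. For $\theta\ge0$, put $\theta'=j\theta/(j-1)$ and

$$F_T(\theta)=j\theta a+jr\Lambda(\theta)+(T-jr)\Lambda(\theta').$$

Terms involving $\theta'$ are absent when $j=1$. Set $\theta_t=\theta$ if $t$ is congruent to one of $1,\dots,r$ modulo $\ell$, and $\theta_t=\theta'$ otherwise.

Let $\widetilde{\mathbb P}$ be the law under which the actions are independent and $x_t$ has probability $4^{-m}b_t^{\theta_t-1}e^{-m\Lambda(\theta_t)}$. A change of measure gives

$$\mathbb EW_T^2=e^{mF_T(\theta)}\,n^{-j\theta}\;\widetilde{\mathbb E}\Big[\mathbb E(M^2\mid x)\prod_tb_t^{-\theta_t}\Big].\tag{8}$$

The function $\Lambda$ is strictly convex, with

$$\Lambda(0)=2D,\qquad\Lambda(1)=-\log2,\qquad\Lambda(2)=-2\log2,\qquad\Lambda'(1)=-h.$$

Hence

$$\Lambda(\theta)/\theta\ \text{ is decreasing on }(0,1],\qquad\Lambda(\theta)/\theta\le-\log2\ \text{ on }[1,2].\tag{9}$$

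The second statement follows from convexity. The first holds because $\Lambda-\theta\Lambda'$ is decreasing and equals $D>0$ at $\theta=1$.

Let $F(\theta)$ be the expression in braces in (4). It is strictly convex, and

$$F'(\theta)=j\{\alpha+\rho\Lambda'(\theta)+(\kappa-\rho)\Lambda'(\theta')\}.$$

Its infimum is therefore attained in $[0,1]$ if $\alpha\ge\kappa h$, and in $[0,2]$ if $\alpha\ge-\kappa\Lambda'(2)$. In the same way, $F_T$ is minimized in $[0,1]$ if $a\ge\ell h$.

**Lemma 9.** *Let $m\ge1$, $\alpha\ge-\kappa\Lambda'(2)$ and $n=\lceil e^{\alpha mT}\rceil$. Uniformly over $\ell\le\lceil\kappa T\rceil$,*

$$\mathbb EW_T^2\ge e^{mT\Phi(\alpha,\kappa)-o(T)}.$$

*Proof.* Given $x$, we have $N_t-1\sim\mathrm{Bin}(n-1,\mu_t/(nb_t))$. By (5),

$$\mathbb E(1/\xi_t\mid x)\le1+\mathbb E\{1/(b_tN_t)\mid x\}\le1+1/\mu_t .$$

Jensen's inequality then gives $\mathbb E(\log\xi_t\mid x)\ge-1/\mu_t$ and $\mathbb E(M^2\mid x)\ge\exp(-2\sum_t1/\mu_t)$.

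First take $\ell=\lceil\kappa T\rceil$, and let $\theta$ exceed the minimizer $\theta^*$ of $F$, so that $F'(\theta)>0$. Under $\widetilde{\mathbb P}$, the sum of $-\log b_t$ over any full window has mean $mT\{\alpha-F'(\theta)/j\}+o(T)$. By Hoeffding's inequality, with probability tending to one all $\mu_t$ exceed $T$ and

$$\prod_tb_t^{-\theta_t}=n^{j\theta}e^{-mT\theta F'(\theta)+o(T)}.$$

Then (8) gives $\mathbb EW_T^2\ge e^{mT\{F(\theta)-\theta F'(\theta)\}-o(T)}$. The same set of strings works for shorter windows, because shortening the window only increases $\mu_t$. Finally, let $\theta\downarrow\theta^*$ and use $\theta^*F'(\theta^*)=0$. ∎

For the upper bound, put $u_t=\min\{1,\max(b_t,\mu_t)\}$. For every interval $J$ of at most $\ell$ times,

$$\prod_{t\in J}u_t\le\min\Big(1,\ n\prod_{t\in J}b_t\Big),\tag{10}$$

with equality for $J=[1,\ell]$. To see this, let $\nu_t=n\prod_{s\in J,\,s\le t}b_s\ge\mu_t$. Then

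$$u_t\le\min\{1,\max(b_t,\nu_t)\}=\frac{\min(1,\nu_t)}{\min(1,\nu_t/b_t)},$$

and the product telescopes.

**Lemma 10.** *There is an absolute constant $C_0$ such that, if $q^m\le1/2$,*

$$\mathbb E(M^2\mid x)\le C_0\prod_{t\le T}u_t^2\prod_{t>\ell}\{1+C_0\min(1,1/\mu_t)\}.$$

*Proof.* All expectations are conditional on $x$. Let $J_i=(i\ell,(i+1)\ell]\cap[1,T]$ and $M_i=\prod_{t\in J_i}\xi_t$. The variable $M_i$ depends only on actions at times in $J_{i-1}\cup J_i$. So the $M_i$ with even $i$ are independent, as are those with odd $i$. By Cauchy–Schwarz,

$$\mathbb EM^2\le\prod_i(\mathbb EM_i^4)^{1/2}.$$

The first block telescopes to $M_0=\mu_\ell/\widetilde N_\ell$. By (5) and (10),

$$\mathbb EM_0^4\le121\min(1,\mu_\ell)^4=121\prod_{t\le\ell}u_t^4 .$$

For $i\ge1$, split $J_i$ into the set $J^-$ where $\mu_t<1$ and the set $J^+$ where $\mu_t\ge1$.

*Times in $J^-$.* Let $N_t^{\rm out}$ count the other trajectories that agree with $x$ on $[t-\ell+1,t-1]$ and disagree at $t$. Then $\xi_t\le b_t(1+N_t^{\rm out})$ and $\mathbb EN_t^{\rm out}\le\mu_t/b_t$. A trajectory is counted for at most one $t\in J_i$, so these counts are coordinates of a multinomial vector. Every binomial variable $Y$ satisfies $\mathbb E(1+Y)^8\le C(1+\mathbb EY)^8$, as its factorial moments show. By (6),

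$$\mathbb E\prod_{J^-}\xi_t^8\le\prod_{J^-}C(b_t+\mu_t)^8\le\prod_{J^-}2^8C\,u_t^8 .$$

*Times in $J^+$.* Put $\psi_t=1+17!/(b_tN_t)$. By (5), the partial products of $\xi_t^{16}/\psi_t$ over $J^+$ form a supermartingale. Cauchy–Schwarz gives

$$\mathbb E\prod_{J^+}\xi_t^8\le\Big(\mathbb E\prod_{J^+}\psi_t\Big)^{1/2}.$$

Let $N_t^{\rm in}$ count the other trajectories that agree with $x$ on $[t-\ell+1,t-1]$ and disagree at $t-\ell$. Then $N_t\ge1+N_t^{\rm in}$. These counts are again multinomial within $J_i$, with success probabilities $(1-b_{t-\ell})\mu_t/(nb_t)\ge\mu_t/(2nb_t)$. By (6) and (5),

$$\mathbb E\prod_{J^+}\psi_t\le\prod_{J^+}(1+2\cdot17!/\mu_t).$$

To finish, use $\mathbb EM_i^4\le(\mathbb E\prod_{J^-}\xi_t^8)^{1/2}(\mathbb E\prod_{J^+}\xi_t^8)^{1/2}$. ∎

Lemma 10 loses a constant factor at each time when $\mu_t$ is of order one or smaller. The next lemma shows that these losses do not accumulate. It is a delocalization estimate of the kind familiar from wetting models (Giacomin, 2007), and we prove it directly. Put $\omega=q/p>1$ and

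$$V(\mu)=\min\{1,\max(q^m,\mu)\}\,\{1+C_0\min(1,1/\mu)\}^2 .$$

**Lemma 11.** *There is $m_0(p)$ such that the following holds for $m\ge m_0(p)$. Let $z_s$ be a walk started at $0$ with independent steps, where step $s$ is the difference of two independent $\mathrm{Bin}(m,\beta_s)$ variables and $\beta_s\in[p,q]$. Then, for all $\mu>0$ and $N\ge1$,*

$$\mathbb E\prod_{s=1}^NV(\mu\omega^{z_s})\le(1+C_0)^2\sqrt{2mN+1}.$$

*Proof.* Work in $\ell^2(\mathbb Z)$. Let $U$ be multiplication by $U(z)=V(\mu\omega^z)$, and let $A$ be convolution with the $\mathrm{Bin}(m,\beta)$ law. The corresponding transition operator is $P=AA^*$. The expectation in the lemma equals

$$\big(P_1UP_2U\cdots P_NU\,1_{[-mN,mN]}\big)(0).$$

Since $\|P\|\le1$ and $U\le(1+C_0)^2$, it suffices to show $\|U^{1/2}PU^{1/2}\|\le1$ for every $\beta\in[p,q]$. This is equivalent to $\|U^{1/2}A\|\le1$.

Let $\varphi=A\psi$, and write $\nabla\varphi(z)=\varphi(z+1)-\varphi(z)$. At frequency $\zeta$, the multiplier of $A$ has squared modulus $(1-y)^m$, where $y=\beta(1-\beta)|1-e^{\mathrm i\zeta}|^2\in[0,1]$. Since $(1-y)^m(1+my)\le1$, Parseval's identity gives

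$$\|\varphi\|^2+mpq\,\|\nabla\varphi\|^2\le\|\psi\|^2 .$$

It is therefore enough to prove

$$\sum_z\{U(z)-1\}\varphi(z)^2\le mpq\,\|\nabla\varphi\|^2.\tag{11}$$

Let $\delta_0=\frac12(1+C_0)^{-2}$, and take $m$ large enough that $q^m\le\delta_0$. Translate $\mathbb Z$ so that $\mu\omega^z\le\delta_0$ exactly when $z\le0$. Then

$$U(z)-1\le-\tfrac12\quad(z\le0),\qquad U(z)-1\le C_1\omega^{-z}\quad(z\ge1),$$

where $C_1=(2C_0+C_0^2)\,\omega/\delta_0$.

Let $H\ge1$ be an integer. For $z\ge1$ and $-H<z'\le0$, Cauchy–Schwarz gives $\varphi(z)^2\le2\varphi(z')^2+2(z+H)\|\nabla\varphi\|^2$. Average over $z'$, multiply by $C_1\omega^{-z}$ and sum over $z$:

$$\sum_{z\ge1}\{U(z)-1\}\varphi(z)^2\le\frac{2C_1}{H(\omega-1)}\sum_{z'\le0}\varphi(z')^2+2C_1\|\nabla\varphi\|^2\sum_{z\ge1}(z+H)\omega^{-z}.$$

Choose $H\ge4C_1/(\omega-1)$. The terms with $z\le0$ in (11) then cancel the first term on the right. So (11) holds once $mpq\ge2C_1\sum_{z\ge1}(z+H)\omega^{-z}$. All these choices depend only on $p$. ∎

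**Lemma 12.** *There is an absolute constant $C$ such that, for $m\ge m_0(p)$ and $\theta\in[0,1]$,*

$$\mathbb EW_T^2\le(CmT)^j\,e^{mF_T(\theta)}.$$

*Proof.* We first show that

$$\prod_t(u_t/b_t)^{\theta_t}\le n^{j\theta}.\tag{12}$$

For $j=1$ this follows from (10). For $j\ge2$ and $0\le i\le j-2$, assign

- weight $\theta(j-1-i)/(j-1)$ to the interval $(i\ell,(i+1)\ell]$;
- weight $\theta(i+1)/(j-1)$ to the interval $(i\ell+r,(i+1)\ell+r]$.

The intervals containing $t$ have total weight $\theta_t$, and all the weights sum to $j\theta$. By (10), each interval $J$ satisfies $\prod_J(u_t/b_t)\le n$. Raising these bounds to their weights and multiplying gives (12).

Next, $\theta_t\le2$ for all $t$, and $\theta_t\le3/2$ for $t>\ell$. Indeed, $\theta'\le3/2$ when $j\ge3$, while for $j=2$ every $t>\ell$ has $\theta_t=\theta$. Since $u_t\le1$, we obtain $\prod_tu_t^{2-\theta_t}\le\prod_{t>\ell}u_t^{1/2}$. Combining this with (8), Lemma 10 and (12) gives

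$$\mathbb EW_T^2\le C_0e^{mF_T(\theta)}\,\widetilde{\mathbb E}\prod_{t>\ell}V(\mu_t)^{1/2}\le C_0e^{mF_T(\theta)}\prod_{i=1}^{j-1}\Big(\widetilde{\mathbb E}\prod_{t\in J_i}V(\mu_t)\Big)^{1/2}.$$

The second step uses the same splitting into odd and even blocks as in Lemma 10.

Let $|x_s|$ be the number of ones in $x_s$. For $t\in J_i$,

$$\mu_t=\mu_{i\ell}\,\omega^{z_t},\qquad z_t=\sum_{s=i\ell+1}^t(|x_{s-\ell}|-|x_s|).$$

The sequence $\theta_t$ has period $\ell$ and lies in $[0,2]$. So under $\widetilde{\mathbb P}$, $z_t$ is a walk of the type in Lemma 11. The starting value $\mu_{i\ell}$ is not independent of this walk, but it takes at most $m\ell+1$ values. Bound the product by its sum over these values and apply Lemma 11 to each term. ∎

### A.5 Proof of Theorem 5

For a function $f$ of the first $t$ actions, put $Z_t[f]=n^{-1}\sum_iW_t^if(X^i_{1:t})$. For $t\le\ell$ the fitted probabilities telescope, and

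$$Z_t[f]=\sum_{\text{distinct observed }x_{1:t}}2^{-mt}f(x_{1:t}).\tag{13}$$

By the proof of Lemma 1, $\mathbb EZ_t[1]$ is nonincreasing in $t$. For an action string, $\pi_b(\cdot)$ denotes the product of its behavior probabilities.

**The case $\alpha<\kappa h$.** Let $t=\lceil\kappa T\rceil$. For every $\ell\ge t$, (13) and the law of large numbers give

$$\mathbb E\widehat v(k)\le\mathbb EZ_t[1]\le\mathbb E_e\min\{1,n\pi_b(X_{1:t})\}\to0.\tag{14}$$

From now on let $\alpha>\kappa h$ and $\ell=\lceil\kappa T\rceil$.

**Lower bound.** The variance is at least $c^2\mathbb EW_T^2/n$. By Lemma 9, its exponent is at least $\Phi-\alpha$. The absolute bias is at least

$$c(1-\mathbb EZ_\ell[1])=c\,\mathbb E_e\{1-\pi_b(X_{1:\ell})\}^n\ge\frac c{16}\,\mathbb P_e\big\{-\log\pi_b(X_{1:\ell})\ge m\ell\alpha/\kappa\big\}$$

for $n\ge4$. By Cramér's theorem, the square of the right side has exponent $-2\kappa I(\alpha/\kappa)$.

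**Upper bound, step 1: intermediate weights.** Lemma 12 applies to $W_t$ for every horizon $t\in[\ell,T]$. For large $T$ we have $a\ge\ell h$. We claim that $\min_{\theta\in[0,1]}F_t(\theta)$ is then nondecreasing in $t$.

For fixed $j\ge2$, the formula for $F_t(\theta)$ is affine in $r\in[0,\ell]$, with slope $j\Lambda(\theta)-(j-1)\Lambda(\theta')$. By (9), this slope is nonnegative for $\theta\in[0,1]$. At $r=0$ the formula equals $F_{(j-1)\ell}(\theta')$, which has the same minimum as $F_{(j-1)\ell}$. This proves the claim. Since $F_T/T\to F$ uniformly on $[0,1]$,

$$\mathcal V:=\frac{2^{m+1}}n\sum_{t=\ell}^T\mathbb EW_t^2\le e^{mT\{\Phi(\alpha,\kappa)-\alpha\}+o(T)}.\tag{15}$$

**Step 2: dependence between trajectories.** Let $t\ge\ell$ and $0\le f\le1$, and put $f_s=\mathbb E_e(f\mid X_{1:s})$. By (5), the conditional mean of $Z_s[f_s]$ given all actions before time $s$ is

$$\frac1n\sum_iW_{s-1}^i\sum_{y\in\{0,1\}^m}2^{-m}\big\{1-(1-\pi_b(y))^{N_s^i}\big\}f_s(X^i_{1:s-1},y).$$

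The Doob decomposition from time $\ell$, together with (13), therefore gives

$$Z_t[f]=\mathbb E_ef-\mathcal D+\mathcal M,\qquad0\le\mathcal D\le1-Z_\ell[1]+\sum_{s=\ell+1}^t\frac1n\sum_iW_{s-1}^i(1-p^m)^{N_s^i},\tag{16}$$

where $\mathcal M$ is a sum of martingale differences. We claim that $\mathbb E\mathcal M^2\le\mathcal V$.

Condition on the actions before time $s$. Consider a cell of size $N$ and an action $y$, taken by $N_y$ of its members. Their contribution to $nZ_s[f_s]$ is $2^{-m}N$ times the average of $\zeta_i=W_{s-1}^if_s(X^i_{1:s-1},y)$ over those members, or zero if $N_y=0$.

Given $N_y>0$, those members are a simple random sample from the cell. Their average has the cell mean as its expectation, and its variance is at most $\sum_i\zeta_i^2/(NN_y)$. Moreover,

$$\mathbb P(N_y=0)\,\mathbb P(N_y>0)\le\mathbb P(N_y=1)\le\mathbb E(N_y^{-1};N_y>0).$$

By the law of total variance, the contribution has variance at most $2\cdot4^{-m}N\,\mathbb E(N_y^{-1};N_y>0)\sum_i\zeta_i^2$. On the other hand, the conditional mean of $(W_s^i)^2$ is

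$$(W_{s-1}^i)^2\sum_y4^{-m}N\,\mathbb E(N_y^{-1};N_y>0).$$

Cauchy–Schwarz over the $2^m$ actions bounds the variance of the whole cell by $2^{m+1}$ times the sum of these conditional means. Distinct cells are conditionally independent, so the claim follows.

**Step 3: the drift.** Call a string of length $\ell-1$ or $\ell$ *rare* if its behavior probability is less than $T^2/n$. Let $P_{\rm rare}$ be the target probability that a string of length $\ell$ is rare. This also bounds the corresponding probability for length $\ell-1$. Chernoff's bound and the lower semicontinuity of $I$ give

$$\limsup_T\frac1{mT}\log P_{\rm rare}\le-\kappa I(\alpha/\kappa).\tag{17}$$

Let $\mathcal G$ be the event that, at every position, every non-rare string of these lengths occurs at least $T^2/2$ times. Then $\mathbb P(\mathcal G^c)\le2T\,2^{mT}e^{-T^2/8}$.

Put $\epsilon_T=(1-p^m)^{T^2/2}$. Let $\chi_s=1$ if the $\ell-1$ actions before time $s$ form a rare string, and let $\chi_s=\epsilon_T$ otherwise. Apply (16) with $f=g$ and $t=T$. On $\mathcal G$,

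$$\mathcal D\le P_{\rm rare}+\sum_{s=\ell+1}^TZ_{s-1}[\chi_s].$$

Applying (16) again, now to $\chi_s$, gives $0\le Z_{s-1}[\chi_s]\le P_{\rm rare}+\epsilon_T+\mathcal M_s$, where $\mathbb E\mathcal M_s^2\le\mathcal V$. On $\mathcal G^c$ we use $-1\le Z_T[g]-v\le\mathcal M$. Reward noise adds at most $\mathbb EW_T^2/n$ to the MSE. Altogether,

$$\mathrm{MSE}(\widehat v(k))\le CT^2\big(P_{\rm rare}^2+\epsilon_T^2+\mathcal V\big)+\mathbb P(\mathcal G^c).$$

The terms $\epsilon_T$ and $\mathbb P(\mathcal G^c)$ decay faster than any exponential in $T$. The bounds (15) and (17) complete the proof. ∎

### A.6 Proofs of Theorem 6 and Corollary 7

For each $j\ge2$, formula (4) with index $j$ remains valid on the closed interval $[1/j,1/(j-1)]$. Indeed, at the right endpoint $\rho=0$, and the formula is a reparametrization of the one with index $j-1$. Since the infimum is attained in $[0,2]$ when $\alpha\ge-\kappa\Lambda'(2)$, the function $\Phi$ is continuous on that region. The region contains a neighborhood of the line $\alpha=\kappa h$, because $-\Lambda'(2)<h$.

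**The root, and part 3.** Put $\phi(\kappa)=\Phi(\kappa h,\kappa)-\kappa h$ and $\Gamma(\theta)=\theta h+\Lambda(\theta)$. The function $\Gamma$ is strictly convex, with minimum $D$ at $\theta=1$. Rearranging (4) gives

$$\phi(\kappa)=\min_{\theta\in[0,1]}\big\{j\rho\,\Gamma(\theta)+(1-j\rho)\,\Gamma(\theta')\big\}-\kappa h .$$

On each interval $[1/j,1/(j-1)]$ this is a minimum of affine functions of $\kappa$, so it is concave there. Moreover,

$$D-\kappa h\ \le\ \phi(\kappa)\ \le\ \kappa\big(\lceil1/\kappa\rceil D-h\big).\tag{18}$$

The lower bound uses $\Gamma\ge D$. For the upper bound, take $\theta=1$ and use $\Gamma(\theta')\le\theta'D$, which follows from (9).

If $1/\kappa$ is not an integer, then $0<j\rho<1$ and both inequalities are strict. The first is strict because $\theta$ and $\theta'$ cannot both equal one. The second is strict because the expression in braces has positive derivative at $\theta=1$.

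Let $J=\lceil h/D\rceil\ge2$. By (18), $\phi>0$ on $(0,D/h)$ and $\phi<0$ on $[1/(J-1),1]$. There are two cases.

- If $h/D=J$, then $\phi(1/J)=0$, and strictness gives $\phi<0$ on $(1/J,1/(J-1))$. So $\kappa^*=1/J$ and $\alpha^*=D$.
- Otherwise $\phi(D/h)>0$. By concavity, $\phi$ has exactly one zero $\kappa^*$ in $(D/h,1/(J-1))$. So $D<\alpha^*<h/(J-1)<2D$.

In both cases $\phi$ is positive before $\kappa^*$ and negative after it. Since $h/D=1+(\log2)/D$, this proves uniqueness and part 3.

**Part 1.** If $\alpha>h$, take $\kappa=1$, for which $\Phi(\alpha,1)\le\alpha-\log2$. If $\alpha^*<\alpha\le h$, then $\Phi(\alpha,\alpha/h)<\alpha$. By continuity, $\Phi(\alpha,\kappa)<\alpha$ for $\kappa$ slightly below $\alpha/h$. In either case $\alpha/\kappa>h$, so both exponents in Theorem 5 are negative.

**Part 2.** If $\alpha<\alpha^*$, then $\Phi(\alpha,\kappa)>\alpha$ for some $\kappa$ slightly above $\alpha/h$. By Lemma 9, the MSE tends to infinity uniformly over $\ell\le\lceil\kappa T\rceil$. By (14), the mean tends to zero uniformly over larger $\ell$, while $v\ge c$. Neither step needs $m\ge m_0(p)$. ∎

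**Proof of Corollary 7.** Here $D=\log2$ and $h=2D$, so $\alpha=(1+\eta)D$ and $\alpha^*=D$. The proof of part 1 above gives the first claim, with $\kappa$ slightly below $\alpha/h=(1+\eta)/2$. The third claim follows from (14), since $\alpha<h$.

IS with the true weights has MSE at least $c^2K^{2T}/n$, which is exponentially large. For the short windows, consider

$$\Phi(\alpha,1/2)=\inf_{\theta\ge0}\{2\theta\alpha+\Lambda(\theta)\},$$

a concave function of $\alpha$. At $\alpha=D$ its unique minimizer is $\theta=1$, so its value is $D$ and its slope is $2$. At $\alpha=2D$ its minimizer is $\theta=0$, because

$$-\Lambda'(0)=q\log(1/p)+p\log(1/q)<2h=4D .$$

Its value there is $2D$. Concavity now gives $\Phi(\alpha,1/2)>\alpha$ for $D<\alpha<2D$, and Lemma 9 proves the second claim. ∎
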